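\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\mtz}{\textup{MTZ}}
\newcommand{\dl}{\textup{DL}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\prv}{\operatorname{prev}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Near-quadratic extended formulations for the MTZ and DL closures\\ of the Asymmetric Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Miller--Tucker--Zemlin (MTZ) and Desrochers--Laporte (DL) formulations of the asymmetric traveling salesman problem on $n$ nodes have $\Theta(n^2)$ constraints. Angulo and Mor\'an placed each of them in a parametric family and described the closure of the family, that is, the intersection of the relaxations of all its members. Their descriptions give extended formulations of size $O(n^3)$ for the MTZ closure and $O(n^4)$ for the DL closure. We prove that both closures have exact extended formulations of size $n^{2+o(1)}$, and the exponent $2$ is optimal. Thus the strength of all members at once costs only a factor $n^{o(1)}$ more than a single member. We also show that a formulation obtained by listing members of these families needs $\Omega(n^3)$ constraints to reach either closure. The proof factorizes the slack matrix by means of hashing, a locally consistent parsing of the cycles, and node potentials with bounded support.
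\end{abstract}

\section{Introduction}

Consider the complete directed graph with node set $N=\{1,\ldots,n\}$, $n\geq5$, and arc set $A$. In the Asymmetric Traveling Salesman Problem (ATSP), every arc has a cost and the goal is a cheapest \emph{tour}, a directed cycle through all the nodes. Many integer programming formulations start from the assignment polytope
\[
P_\ap=\Big\{x\in\RR^A_+:\ \sum_{j\neq i}x_{ij}=\sum_{j\neq i}x_{ji}=1\ \text{ for all } i\in N\Big\}
\]
and add constraints, often with auxiliary variables, that exclude the cycles missing node $1$. The survey \cite{OAL} compares such formulations by size and strength. In this paper we determine, up to a factor $n^{o(1)}$, the size needed to express two of the resulting relaxations.

\paragraph{Notation:} Let $N_1=N\setminus\{1\}$, let $A_1$ be the set of arcs with both ends in $N_1$, and let $\mathcal C_1$ be the set of directed cycles in $A_1$. The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. We write $a_+=\max\{a,0\}$. Logarithms have base $2$, and the minimum of an empty set is $\infty$.

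\subsection{Parametric formulations and their closures}

Let $\overline D$ be the set of $d\in\RR^{A_1}_+$ with $\sum_{ij\in C}d_{ij}\leq1$ for all $C\in\mathcal C_1$, and let $D$ consist of its positive vectors. Angulo and Mor\'an \cite{AM} generalize the MTZ formulation \cite{MTZ} and the DL formulation \cite{DL} to the systems
\begin{align}
u_i-u_j+x_{ij}&\leq 1-d_{ij}\quad\text{for all } ij\in A_1,\label{eq:mtz}\\
u_i-u_j+x_{ij}+(1-d_{ij}-d_{ji})x_{ji}&\leq 1-d_{ij}\quad\text{for all } ij\in A_1.\label{eq:dl}
\end{align}
The classic formulations correspond to $d_{ij}=1/(n-1)$. Let $P_\mtz(d)$ and $P_\dl(d)$ be the sets of $x\in P_\ap$ for which \eqref{eq:mtz} and \eqref{eq:dl}, respectively, have a solution $u$. The \emph{closure} of a family is the intersection of these sets over $d\in D$. It is proved in \cite{AM} that the closures are
\begin{align*}
\overline P_\mtz&=\Big\{x\in P_\ap:\ \sum_{ij\in C}x_{ij}\leq|C|-1\ \text{ for all }C\in\mathcal C_1\Big\},\\
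\overline P_\dl&=\left\{x\in P_\ap:\begin{array}{rl}
\sum_{ij\in C}(x_{ij}+x_{ji})-x_{lk}\leq|C|-1&\text{for all }C\in\mathcal C_1,\ |C|\geq3,\ kl\in C\\
x_{ij}+x_{ji}\leq1&\text{for all }ij\in A_1
\end{array}\right\},
\end{align*}
and that $\overline P_\dl\subsetneq\overline P_\mtz$. It is also proved there that $n-1$ and $(n-1)(n-2)$ suitable vectors of $\overline D$, respectively, generate the closures. This gives
\[
\xc(\overline P_\mtz)=O(n^3)\qquad\text{and}\qquad\xc(\overline P_\dl)=O(n^4).
\]
The first bound goes back to the disaggregated formulation of Gouveia and Pires \cite{GP}. Their lifted formulation L1RMTZ, also of cubic size, lies strictly between the two closures \cite{AM}. We know of no earlier improvement of either bound.

\subsection{Results and organization of the paper}

Our main result determines the exponent of both extension complexities.

\begin{theorem}\label{thm:main}
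For $\overline P\in\{\overline P_\mtz,\overline P_\dl\}$,
\[
n^2-3n\ \leq\ \xc(\overline P)\ \leq\ n^2\,2^{O(\sqrt{\log n\log\log n})}.
\]
The upper bound remains valid if variables and equations are also counted.
\end{theorem}

In particular, the ATSP has a formulation of size $n^{2+o(1)}$ that is at least as strong as every $d$-MTZ and $d$-DL formulation and strictly stronger than L1RMTZ. A better selection of parameters cannot achieve this: by Proposition~\ref{prop:members}, generating either closure takes $\Omega(n)$ members.

We outline the proof. The cubic formulation derives the inequality of a cycle from a potential centered at one of its nodes, so it uses about $n$ potentials. We superimpose potentials whose centers are far apart and select the centers by hashing. This requires three ingredients.
\begin{enumerate}
\item {\bf A sparse list of centers.} Four nodes are marked on each cycle, and a sparse list of nodes is associated with each point $x$. If the cycle is nearly tight at $x$, most of its marked nodes are listed.
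\item {\bf Potentials with bounded support.} The potential of a center vanishes far from it, and still proves the inequality exactly when the center is a marked node.
\item {\bf An approximate argument for the other cycles.} If no marked node is selected, then the inequality is far from tight, and an argument that loses a small constant fraction suffices.
\end{enumerate}

Several tools are borrowed. Factorizations of slack matrices are due to Yannakakis \cite{Y}, and their description by protocols to Faenza, Fiorini, Grappe and Tiwary \cite{FFGT}. Hashing was used to build extended formulations in \cite{KPT}, and we hash by prime moduli as in \cite{KR}. Our parsing is a variant of Je\.z's recompression \cite{J} in its restricted form \cite{KRRW}, with symmetry broken by binary digits in the spirit of \cite{CV}. We also use the small extension of a cyclic polygon from \cite{BFMP}, which rests on reflection relations \cite{KP}.

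Section~\ref{sec:prelim} gives a common description of the two closures and introduces protocols. Sections~\ref{sec:parse} and~\ref{sec:hubs} construct the marked nodes and the centers, which we call hubs. Sections~\ref{sec:pot} and~\ref{sec:contract} supply the second and third ingredients. Section~\ref{sec:size} proves Theorem~\ref{thm:main} and the bound on the number of members.

\section{Preliminaries}\label{sec:prelim}

From now on $\overline P$ is one of the two closures and $x\in\overline P$. Until Section~\ref{sec:members}, all nodes and walks lie in $N_1$. Arbitrary choices are made by fixed rules.

\subsection{A common description of the closures}

The \emph{weight} of the edge $\{u,v\}$, and of both its arcs, is $w_{uv}=1-x_{uv}-x_{vu}\in[0,1]$. Since $x\in P_\ap$,
\begin{equation}\label{eq:deg}
\sum_{v\neq u}(1-w_{uv})\leq2\quad\text{for every node }u.
\end{equation}
Put $\ell^1_{uv}=1-x_{uv}$. Put $\ell^0_{uv}=1-x_{uv}$ in the MTZ case and $\ell^0_{uv}=w_{uv}$ in the DL case. For a walk $Q$, let $w(Q)$ and $\ell^0(Q)$ be the sums over its arcs, and let $\ell^1(Q)=\min_{e\in Q}\{\ell^0(Q)-\ell^0_e+\ell^1_e\}$. Then $w\leq\ell^0\leq\ell^1$, and concatenations satisfy
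\[
\ell^{\sigma+\sigma'}(QQ')\leq\ell^\sigma(Q)+\ell^{\sigma'}(Q')\quad\text{for }\sigma,\sigma'\in\{0,1\}\text{ with }\sigma+\sigma'\leq1.
\]

A \emph{row} is a cycle $C\in\mathcal C_1$ with $|C|\geq3$ in which one arc is declared \emph{special}. For a subpath $U$ of $C$, let $\sigma(U)\in\{0,1\}$ be its number of special arcs. The \emph{slack} of the row is
\[
S(C,x)=\sum_{uv\in C}\ell^{\sigma(uv)}_{uv}-1.
\]
It is affine in $x$. In both cases, $\overline P$ is the set of $x\in P_\ap$ with $w\geq0$ and $S(C,x)\geq0$ for all rows.

A walk is \emph{proper} if no arc $uv$ is immediately followed by $vu$. A closed walk with at least one arc is \emph{cyclically proper} if this also holds between its last and first arcs. A family of walks is \emph{prefix-free} if no member is a prefix of another.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] Three distinct edges with a common node have total weight at least $1$. Hence an edge set of weight less than $1$ has maximum degree at most $2$.
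\item[(b)] A finite prefix-free family of proper walks with a common first node satisfies $\sum_Q(1-w(Q))_+\leq2$.
\item[(c)] A cycle with at least three arcs has $\ell^0\geq1/2$. A cyclically proper walk has $\ell^1\geq1$.
\item[(d)] If $Q'$ is a subwalk of a proper walk $Q$ and has at least one arc, then $\ell^\sigma(Q')\leq\ell^\sigma(Q)$ for $\sigma=0,1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from \eqref{eq:deg}.

(b) Let $\mu(Q)=(1-w(Q))_+$. By \eqref{eq:deg}, the one-arc walks from a node have total $\mu$ at most $2$. It suffices to show that the proper one-arc extensions of a walk $Q$ with last edge $e$ have total $\mu$ at most $\mu(Q)$. This is clear if at most one extension has positive $\mu$. If $k\geq2$ of them do, their total is at most
\[
k(\mu(Q)-1)+2-(1-w_e)\leq2\mu(Q)-(1-w_e)\leq\mu(Q).
\]

(c) In the MTZ case every cycle has $\ell^0\geq1$. In the DL case, a cycle $C\ni kl$ and its reverse give $w(C)+x_{lk}\geq1$ and $w(C)+x_{kl}\geq1$, so $w(C)\geq1/2$. Now suppose that a cyclically proper walk has $\ell^1<1$. By (a), it runs one or more times around a cycle with at least three arcs. That cycle has $\ell^1<1$, so some row has negative slack, a contradiction.

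(d) Only $\sigma=1$ needs proof. For distinct $u,v,v'$ we have $x_{vu}+x_{vv'}\leq1$ and $x_{uv}+x_{v'v}\leq1$. Therefore $\ell^0_{uv}+\ell^1_{vv'}\geq\ell^1_{uv}$ and $\ell^1_{uv}+\ell^0_{vv'}\geq\ell^1_{vv'}$. So appending or prepending an arc cannot decrease $\ell^1$, even if the new arc attains the minimum.
\end{proof}

\subsection{Factorizations and protocols}

Let $\Gamma=2^{\sqrt{\log n\log\log n}}$. A quantity is \emph{small} if it is $\Gamma^{O(1)}$. ``Bounded'' means bounded by an absolute constant. Below, $\omega$ stands for a row, possibly together with a part of it.

\begin{definition}
A function $F(\omega,x)$ is \emph{certified} if it can be written as $\sum_j a_j(\omega)b_j(x)$ with $n^2\Gamma^{O(1)}$ terms, where $a_j\geq0$ and $b_j\geq0$ on $\overline P$. For possibly random functions, $F\succeq F'$ means that $\EE(F-F')$ is certified.
\end{definition}

A bounded number of relations $\succeq$ may be added. Moreover, any number of instances of one relation may be combined with nonnegative coefficients that depend only on the row, because these instances share the functions $b_j$.

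We certify functions by \emph{protocols} between Alice, who knows $\omega$, and Bob, who knows $x$. They share a random seed that takes a small number of values. Alice's \emph{opening message} does not depend on the seed. It consists of two integers in $\{1,\ldots,n\}$, usually two nodes, and a \emph{header} from a small set. A bounded number of messages from small sets follow. We say that Bob \emph{learns} whatever he can compute at the end.

If Bob learns $F$ and $F\geq0$, then $F\succeq0$. Indeed, for a fixed seed and transcript, the inputs producing that transcript form a product set on which $F$ depends only on $x$. We need two extensions of this principle, which may be used together.

\begin{lemma}\label{lem:protocol}
The conclusion $F\succeq0$ remains valid under the following changes.
\begin{enumerate}
\item[(a)] Bob learns only polynomials $q_1,\ldots,q_4$ of degree at most $2$ such that $F=\sum_iq_i(t_i)$, where Alice knows $t\in\{0,\ldots,R-1\}^4$ and the header determines $R\in[3,n^2]$. The lower bounds on $F$ must then hold for all $t$ in this grid.
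\item[(b)] For some pairs of $x$ and opening message, the condition $F\geq0$ is replaced by the following one. There is an event, determined by this pair and of probability at most $1/200$, such that $F\geq-1$ on it and $F\geq0.01$ off it.
\end{enumerate}
\end{lemma}
\begin{proof}
For (b), let $\varepsilon$ be the probability of the event, which we may assume positive. Subtract from $F$ the variable equal to $0.01$ off the event and to $-0.01(1-\varepsilon)/\varepsilon\leq-1$ on it. Bob knows this variable, its mean is zero, and the difference is nonnegative.

For (a), we use \cite[Lemma 1]{BFMP}: the convex hull of the points $(t,t^2)$, for $R\geq3$ consecutive integers $t$, has an extension with $O(\log R)$ inequalities. Fix a lift of each point. By Farkas' lemma, every polynomial of degree at most $2$ that is nonnegative at these integers is a nonnegative combination of the constant $1$ and the slacks of the lift. These slacks depend only on $t$. Apply this to each $q_i-\min q_i$, and note that $\sum_i\min q_i\geq0$. Each transcript then contributes $O(\log n)$ terms.
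\end{proof}

\section{Parsing the cycles}\label{sec:parse}

The constructions in this section do not depend on $x$.

\subsection{Blocks}

Let $\mathcal L$ be the family of the $O(\log n)$ node sets obtained by prescribing the value of one binary digit. For $u\neq v$, some $L\in\mathcal L$ contains $u$ but not $v$. Put $\kappa=\lceil\log\Gamma\rceil$, $B=2^\kappa$ and $K=\kappa|\mathcal L|$. \emph{Rounds} $1,2,\ldots$ are grouped into \emph{phases} of $K$ rounds. Each round uses one set of $\mathcal L$, and each phase makes $\kappa$ \emph{sweeps} through $\mathcal L$.

\begin{definition}
A \emph{$0$-block} is a walk with one arc. Every block has a \emph{count}, and all counts are set to $1$ at the beginning of each phase. Let $L$ be the set of round $h$. An $(h-1)$-block is \emph{ready} if its count is less than $B$, its first node is in $L$, and its last node is not. An \emph{$h$-block} is one of the following:
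\begin{itemize}
\item an $(h-1)$-block that is not ready, with the same count;
\item a ready $(h-1)$-block followed by any $(h-1)$-block, with the sum of the two counts.
\end{itemize}
\end{definition}

By induction, the $h$-blocks form a prefix-free family. Thus counts are well defined, and every infinite walk splits uniquely into $h$-blocks. The successor of a ready block is not ready, so round $h$ simply merges each ready block with its successor. The largest possible count grows by less than $B$ per round. Hence counts never exceed $KB$, and a block of count $c$ in phase $p$ has at most $c(KB)^{p-1}$ arcs.

\begin{lemma}\label{lem:sync}
If a subwalk of an infinite walk $Q$ is a concatenation of $h+1$ $h$-blocks, then the last of them belongs to the splitting of $Q$ into $h$-blocks.
\end{lemma}
\begin{proof}
Let $Q'$ be a suffix of $Q$, and number the boundaries of its splitting $0,1,\ldots$. If the two splittings share a boundary, they share all later ones. It suffices to show that, after round $h$, boundary $h$ of $Q'$ is shared. This is clear for $h=0$.

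Suppose that boundary $h-1$ is shared after round $h-1$, and let $L$ be the set of round $h$. A boundary disappears only if the block ending there is ready. If the node at boundary $h-1$ is in $L$, that boundary survives in both splittings. Otherwise boundary $h$ survives in both. In either case a shared boundary has new number at most $h$.
\end{proof}

\subsection{The pieces of a row}\label{sec:pieces}

Let $C$ be a row with $r\geq4$ arcs. Triangles are treated in Section~\ref{sec:proof}. Let $\nu\geq0$ be the largest integer with $4(K\nu+1)(KB)^\nu\leq r$, and put $H=K\nu$. Starting from the arcs of $C$, perform $H$ rounds cyclically, each time merging every ready block with its successor. All blocks have at most $(KB)^\nu\leq r/4$ arcs, so each has distinct ends.

Consequently, a block that is unchanged during a whole sweep has count at least $B$. By induction, all counts are at least $2^j$ after sweep $j$ of a phase. In particular,
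\begin{equation}\label{eq:count}
\text{at the end of each phase, every block of $C$ has count between $B$ and $KB$.}
\end{equation}
Call an $H$-block \emph{long} if it has at least $B^\nu$ arcs. A \emph{$q$-chain} is a concatenation of $q$ long blocks. By \eqref{eq:count}, the cycle $C$ has been split into long blocks, and their number $m$ is at least $4(H+1)$. Put $R=m(KB)^\nu$, so that $r\leq R\leq n^2$.

Since $\nu\leq(\log n)/\kappa$ and $K=O(\log^2n)$, the number $K^\nu$ is small. The maximality of $\nu$ gives
\[
m\leq r/B^\nu<4(H+K+1)K^{\nu+1}B.
\]
Thus $H$, $m$ and $R/B^\nu=mK^\nu$ are small.

Choose block boundaries $k_0,k_1,k_2,k_3$ in cyclic order so that the \emph{piece} $U_a$ of $C$ from $k_a$ to $k_{a+1}$ is an $m_a$-chain with $m_a\geq H+1$. Indices are taken modulo $4$. For each node $v$ of $C$, choose $L(v)\in\mathcal L$ containing the successor of $v$ on $C$ but not its predecessor. In every protocol, the header consists of $\nu$ and the values $m_a$, $L(k_a)$ and $\sigma(U_a)$ for $a=0,\ldots,3$.

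\section{Selecting hubs}\label{sec:hubs}

We fix the constants $\lambda=0.48$, $\theta=2\lambda=0.96$ and $\rho=500$.

\subsection{Cells and listed nodes}

The objects in this subsection depend only on $x$ and the header. By Lemma~\ref{lem:basic}(a), the graph of edges of weight less than $0.01$ consists of disjoint paths and cycles. Delete one edge from each cycle. Give each edge $e$ the cost $50w_e+1/R$, and give each node as coordinate its cost distance from a fixed end of its path. A \emph{cell} consists of the nodes of one path whose coordinates have the same integer part. It spans a path with weight less than $0.02$ and fewer than $R$ edges.

Two cells are \emph{adjacent} if an edge of weight at most $0.99$ joins them. Let $\dist(u,v)$ be the distance between the cells of $u$ and $v$ in the resulting graph. The word ``within'' always refers to this distance.

A node is \emph{listed} if it is the last node of a proper $(H+1)$-chain of weight less than $\theta$. Let $\Lambda$ be the set of listed nodes.

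\begin{lemma}\label{lem:cells}
The following hold.
\begin{enumerate}
\item[(a)] Each cell is adjacent to at most $204$ cells.
\item[(b)] Any two nodes of a walk with weight at most $0.99$ and at most $12R$ arcs are within $\rho$ of each other.
\item[(c)] Each cell contains at most $400R/B^\nu$ listed nodes, which is a small number.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Sum \eqref{eq:deg} over the $q$ nodes of the cell. Its path edges contribute more than $2(q-1)-0.04$. So the other incident edges have total $1-w$ less than $2.04$.

(b) At most $99$ arcs of the walk have weight at least $0.01$, and each joins equal or adjacent cells. They separate at most $100$ stretches, whose total cost is less than $62$. Two nodes of a stretch of cost $c$ are joined by a simple path of cost at most $c$ that uses at most one deleted edge. Hence they are within $c+3$. The total is at most $99+62+300\leq\rho$.

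(c) Take a chain that shows that a node of the cell is listed, and extend it properly along the cell to one of the two ends of the cell. The result has weight less than $0.98$ and at most $2R$ arcs. Prepend arcs as long as the walk stays proper and satisfies these bounds. By Lemma~\ref{lem:basic}(b), applied to reversed walks, there are at most $100$ such maximal walks for each end.

Continue each maximal walk arbitrarily to an infinite walk. By Lemma~\ref{lem:sync}, the last blocks of the chains contained in it belong to a single splitting. They are long, so there are at most $2R/B^\nu$ of them.
\end{proof}

\subsection{Hashing}

Let $\delta=10^{-4}/h^*$, where $h^*$ is a small upper bound on $H+m+1$ for all rows. Let $n^*\geq51$ be a small upper bound on the number of listed nodes within $100\rho$ of either of two nodes, for all $x$ and all headers. It exists by Lemma~\ref{lem:cells}.

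A prime \emph{separates} a set of nodes if their residues modulo it are distinct. Two distinct nodes are congruent modulo at most $\log n$ primes. Let $\Pi$ consist of the first $\lceil(n^*)^2(\log n)/\delta\rceil$ primes, all of which are small. A uniform element of $\Pi$ separates any given set of at most $n^*$ nodes with probability at least $1-\delta$. Our seed consists of three independent uniform primes $\pi,\pi',\pi''\in\Pi$.

For each cell $Z$, Bob fixes a prime $\pi_Z\in\Pi$ that separates the listed nodes within $100\rho$ of $Z$. Let $M_a$ be the set of listed nodes $z$ that are congruent to $k_a$ modulo $\pi$, and also modulo $\pi_Z$ for every cell $Z$ within $100\rho$ of $z$. These sets have three properties.
\begin{enumerate}
\item[(M1)] If $k_a$ is listed, then $k_a\in M_a$.
\item[(M2)] Distinct nodes of $M_a$ are congruent modulo $\pi$ and are more than $100\rho$ apart.
\item[(M3)] Bob can learn the part of $M_a$ within $100\rho$ of any node he knows.
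\end{enumerate}
For (M2), use $\pi_Z$ with $Z$ the cell of one of the two nodes. For (M3), Bob sends the boundedly many relevant primes and Alice returns the residues of $k_a$.

\subsection{Hubs}

A \emph{candidate} is a pair $(z,a)$ with $a\in\{0,2\}$ and $z\in M_a$, such that at least three of the sets $M_0,\ldots,M_3$ have a node within $\rho$ of $z$. Distances to a candidate are measured to $z$. Candidates $(z,0)$ and $(z',2)$ are \emph{rivals} if they are within $2\rho$ of each other. By (M2), a candidate has at most one rival.

A \emph{link} for $(z,a)$ is a proper walk $Q$ through $z$ from a node of $M_{a-1}$ to a node of $M_{a+1}$, with between $1$ and $R$ arcs, such that:
\begin{itemize}
\item its second node is in $L(k_{a-1})$ and its penultimate node is not in $L(k_{a+1})$;
\item $\ell^\sigma(Q)<1/2$ for $\sigma=\sigma(U_{a-1}U_a)$.
\end{itemize}
Two rivals cannot both have links. Otherwise, by Lemma~\ref{lem:cells}(b) and (M2), the links would have the same end in $M_1$ and the same end in $M_3$. They would form a cyclically proper walk with $\ell^1<1$, contrary to Lemma~\ref{lem:basic}(c).

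\begin{definition}
A candidate $(z,a)$ is a \emph{hub} if it has no rival, or it has a link, or $a=0$ and its rival has no link. A hub is \emph{active} if $z\equiv k_a\pmod{\pi'}$.
\end{definition}

Exactly one of two rivals is a hub. The set of hubs does not depend on $\pi'$. A hub $(k_a,a)$ is always active, while a hub $(z,a)$ with $z\neq k_a$ is active with probability at most $\delta$. By (M3), Bob can learn the hubs within $50\rho$ of a node he knows, and which of them are active.

Let $E(u,v)$ be the event that $\pi$ does not separate the listed nodes within $4\rho$ of $u$ or $v$. Its probability is at most $\delta$.

\begin{lemma}\label{lem:hubs}
Distinct hubs are more than $98\rho$ apart. Off $E(u,v)$, at most one hub is within $3\rho$ of $\{u,v\}$.
\end{lemma}
\begin{proof}
Given two distinct hubs, some $M_b$ has a node within $\rho$ of each. If these two nodes were equal, the hubs would be within $2\rho$, so they would violate (M2) or be rivals. Hence the nodes are distinct, and both claims follow from (M2).
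\end{proof}

\section{Potentials with bounded support}\label{sec:pot}

\subsection{The rays of a hub}

Call two nodes \emph{close} if their edge has weight less than $3/4$. By \eqref{eq:deg}, each node $u$ is close to at most seven nodes. Bob fixes a prime of $\Pi$ that separates them. For a node $v$ of $C$, define the following, with congruences modulo this prime:
\begin{itemize}
\item $\nxt(u,v)$ is the node close to $u$ that lies in $L(v)$ and is congruent to the successor of $v$;
\item $\prv(u,v)$ is the node close to $u$ that lies outside $L(v)$ and is congruent to the predecessor of $v$.
\end{itemize}
If there is no such node, the value is $\bot$. The two values are never the same node, and Bob can learn them when he knows $u$. Write $\nxt(v)=\nxt(v,v)$ and $\prv(v)=\prv(v,v)$. If $uv\in C$ and $u,v$ are close, then $\nxt(u)=v$ and $\prv(v)=u$.

Fix a hub $(z,a)$. Consider the proper walks from $z$ with $\ell^0<1/2$ whose second node, if any, is $\nxt(z,k_a)$. They are simple paths by Lemma~\ref{lem:basic}(c), and no two diverge by Lemma~\ref{lem:basic}(a). The longest one, $z=z_0,z_1,\ldots$, is the \emph{forward ray}. Similarly, the \emph{backward ray} $\ldots,z_{-1},z_0$ is the longest proper walk into $z$ with $\ell^0<1/2$ whose penultimate node, if any, is $\prv(z,k_a)$. The union of the rays has weight less than $1$, so it is a path or a cycle.

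If this union has at most $12R$ edges, we leave the rays unchanged. Otherwise, every ray with more than $6R$ arcs is \emph{cut} down to the $6R$ arcs nearest to $z$. In this second case the resulting rays share only $z$. Indeed, another common node would give a cycle with at most $12R$ edges, and this cycle would be the whole original union. From now on, rays are taken after cutting. They lie within $\rho$ of $z$.

\subsection{The potential of a hub}

For $\sigma\in\{0,1\}$ put $\alpha^\sigma_p=(\frac12-\ell^\sigma(z_0\cdots z_p))_+$. Put $c^\sigma=\alpha^\sigma_{6R}$ if the forward ray was cut, and $c^\sigma=0$ otherwise. Then $c^1\leq c^0\leq1/2$. By Lemma~\ref{lem:basic}(d), $c^\sigma\leq\alpha^\sigma_p$ unless $(p,\sigma)=(0,1)$.

Given $\sigma$, a node $v$ of $C$ \emph{follows} the forward ray if it is a node $z_p$ of that ray and one of the following holds:
\begin{itemize}
\item $p=0$, $\sigma=0$ and $\nxt(v)=\nxt(z,k_a)$, where both sides may be $\bot$;
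\item $p\geq1$ and $\prv(v)=z_{p-1}$;
\item $p\geq1$, the ray has a node $z_{p+1}$, and $\nxt(v)=z_{p+1}$.
\end{itemize}
For $0\leq t\leq R$ define
\[
f^+(v,t,\sigma)=\begin{cases}\alpha^\sigma_p-c^\sigma\left(\dfrac{p-t}{5R}\right)^2&\text{if $v=z_p$ follows the forward ray,}\\[2mm]0&\text{otherwise.}\end{cases}
\]
The quadratic term is unchanged when $p$ and $t$ advance together, and it makes $f^+$ nonpositive at the cut end $p=6R$. For a node that follows the ray we have
\begin{equation}\label{eq:range}
-c^0/2\leq f^+\leq\alpha^\sigma_p\leq1/2,\qquad\text{and $f^+<0$ only if the ray was cut and $p>5R$.}
\end{equation}

Define $f^-$ in the same way from the backward ray, using the walks $z_{-p}\cdots z_0$ and exchanging $\nxt$ and $\prv$. The \emph{potential} of the hub is
\[
f(v,t,\bar t,\sigma)=f^+(v,t,\sigma)-f^-(v,\bar t,1-\sigma).
\]

\begin{proposition}\label{prop:pot}
The potential has the following properties.
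\begin{enumerate}
\item[(a)] $|f|\leq1/2$, and $f=0$ at nodes that are not within $\rho$ of $z$.
\item[(b)] If $z=k_a$, then $f(k_a,0,r,0)=1/2$ and $f(k_a,r,0,1)=-1/2$.
\item[(c)] If $uv\in C$, $\sigma'=\sigma+\sigma(uv)\leq1$ and $t,\bar t\in\{0,\ldots,R-1\}$, then
\[
f(u,t,\bar t+1,\sigma)-f(v,t+1,\bar t,\sigma')\leq\ell^{\sigma(uv)}_{uv}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
If one of $f^+,f^-$ is negative at a node, then a ray was cut and the node is not $z$, so the other one vanishes there. Together with \eqref{eq:range}, this gives (a). Part (b) follows from the definitions.

For (c), write $\ell$ for the right-hand side and omit all arguments except the node. We must show that
\begin{equation}\label{eq:drop}
\big(f^+(u)-f^+(v)\big)+\big(f^-(v)-f^-(u)\big)\leq\ell.
\end{equation}
We first prove three facts about the forward ray. Their mirror images hold for the backward ray.

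(i) \emph{If $u=z_p$ follows the ray and $p\geq1$, then $v\neq z_{p-1}$.} Otherwise $\nxt(u)=z_{p-1}$, which excludes both $\prv(u)=z_{p-1}$ and $\nxt(u)=z_{p+1}$.

(ii) \emph{If $u=z_p$ follows the ray and $v=z_{p+1}$, then $f^+(u)-f^+(v)\leq\ell$.} Here $v$ follows the ray because $\prv(v)=u$. Since $c^{\sigma'}\leq c^\sigma$, the difference is at most $\alpha^\sigma_p-\alpha^{\sigma'}_{p+1}\leq\ell$.

(iii) \emph{If $f^+(v)\geq0$, then $f^+(u)-f^+(v)\leq\ell$.} We may assume that $f^+(u)>0$, so $u=z_p$ follows the ray and is not a cut end. By (ii), we may also assume that $uv$ is not an arc of the ray. If $u,v$ are not close, then $\ell\geq3/4$ and we are done. Otherwise $z_0\cdots z_pv$ is proper by (i), and its second node is $\nxt(z,k_a)$. It is not a prefix of the uncut ray, so it has $\ell^0\geq1/2$. Thus $\ell\geq\alpha^0_p\geq f^+(u)$.

\smallskip
\emph{Case 1: $f^+(v)\geq0$ and $f^-(u)\geq0$.} If $f^-(v)\leq0$ or $f^+(u)\leq0$, then \eqref{eq:drop} follows from (iii) or its mirror image. Otherwise $u=z_p$ and $v=z_{-q}$ follow their respective rays. Put $Q=z_0\cdots z_p$ and $Q'=z_{-q}\cdots z_0$, and consider the closed walk formed by $Q$, $uv$ and $Q'$.

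By (i) and its mirror image, this walk does not turn back at $u$ if $p\geq1$, nor at $v$ if $q\geq1$. If $p,q\geq1$, it does not turn back at $z$ because $z_1\neq z_{-1}$. If one of $p,q$ is zero, the other is at least $2$, again by (i) or its mirror image, and the walk is a simple cycle. So the walk is cyclically proper. By Lemma~\ref{lem:basic}(c),
\[
f^+(u)+f^-(v)\leq1-\ell^\sigma(Q)-\ell^{1-\sigma'}(Q')\leq\ell,
\]
which implies \eqref{eq:drop}.

\smallskip
\emph{Case 2: $f^+(v)<0$.} The forward ray was cut, and $v=z_p$ follows it with $p>5R$. If $u=z_{p-1}$, then $u$ follows the ray and $f^-$ vanishes at $u$ and $v$, so (ii) applies. Assume that $u\neq z_{p-1}$. By (a) and \eqref{eq:range}, the left side of \eqref{eq:drop} is at most $1/2+c^0/2\leq3/4$. We are done unless $u,v$ are close.

In that case $\prv(v)=u\neq z_{p-1}$. Since $v$ follows the ray, $z_{p+1}$ exists and equals $\nxt(v)\neq u$. Hence $uv$ and two edges of the ray are three distinct edges at $v$. The ray has weight at most $1/2-c^0$, so Lemma~\ref{lem:basic}(a) gives $\ell\geq w_{uv}\geq1/2+c^0$.

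\smallskip
The remaining case, $f^-(u)<0$, is the mirror image of Case 2.
\end{proof}

For a hub $(z,a)$, traverse $C$ once, starting and ending at $k_a$. At each step evaluate $f$ with $t$ the number of arcs traversed, $\bar t=r-t$, and $\sigma$ the number of special arcs traversed. Let $\Delta(uv)$ be the decrease of this value along $uv$, summed over all active hubs. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{uv\in C}\Delta(uv)=J_0+J_2,\qquad J_a=\sum_{\text{active hubs }(z,a)}\big(f(k_a,0,r,0)-f(k_a,r,0,1)\big).
\end{equation}

\section{Contracting a row}\label{sec:contract}

Away from the active hubs, the potentials use none of the length of the arcs. We now collect this unused length, with a small relative loss, into a quantity that Bob can learn from $k_0$ and $k_2$.

\subsection{Segments and their values}

The \emph{segments} of a row form a forest. Its leaves are the arcs of $C$. For $1\leq h\leq H$, each $h$-block of $C$ is a segment, and its children are the one or two $(h-1)$-blocks that form it. For $2\leq q\leq m_a$, the initial $q$-chain of $U_a$ is a segment, and its children are the initial $(q-1)$-chain and the next block. The roots are the two \emph{halves} $U_0U_1$ and $U_2U_3$, whose children are the pieces. Each piece has height at most $H+m$.

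To each segment $U$ from $i$ to $j$ we assign an integer $s(U)\leq R$ and a family $\WW(U)$ of proper walks starting at $i$. The walks may end anywhere. The second node must lie in $L(i)$, and must equal $\nxt(i)$ if it is close to $i$. The penultimate node must lie outside $L(j)$. The remaining requirement depends on the type of $U$.
\begin{itemize}
\item For a leaf, the walk has one arc, and $s(U)=1$.
\item For an $h$-block of count $c$, with round $h$ in phase $p$, the walk is an $h$-block of count $c$ with at least $cB^{p-1}$ arcs, and $s(U)=c(KB)^{p-1}$.
\item For a $q$-chain with $q\geq2$, the walk is a $q$-chain, and $s(U)=q(KB)^\nu$. For a half $U_aU_{a+1}$ we add two conditions: the node ending the first $m_a$ blocks is unlisted or in $M_{a+1}$, and the node after it is in $L(k_{a+1})$.
\end{itemize}
Each family is prefix-free, and its walks have at most $s(U)$ arcs. Put
\[
g_U(v)=\min\{\ell^{\sigma(U)}(Q):\ Q\in\WW(U)\text{ ends at }v\}.
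\]
If $g_U(v)<\theta$, a minimizing walk stays within $\rho$ of $i$. Hence Bob can learn the function $\min\{g_U,\theta\}$ once he knows $i$; for a half he uses (M3). If $U$ is a piece or a half, then $g_U(v)<\theta$ also implies that $v$ is listed.

Suppose that $U$ has two children $U',U''$ meeting at $j$. Then
\begin{equation}\label{eq:tri}
s(U)\geq s(U')+s(U'')\qquad\text{and}\qquad g_U(v)\leq g_{U'}(j)+g_{U''}(v)\quad\text{for all }v.
\end{equation}
Indeed, a walk of $\WW(U')$ ending at $j$, followed by a walk of $\WW(U'')$, lies in $\WW(U)$. The set $L(j)$ makes the concatenation proper. For blocks, the first walk is ready because it has the same ends and count as $U'$, and \eqref{eq:count} gives the bounds on the number of arcs when a new phase begins. For halves, we use (M1). In the same way, if $U$ ends at $j$ and has a single child $U'$, then $s(U)\geq s(U')$ and $g_U(j)\leq g_{U'}(j)$.

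Let $X$ be the set of nodes within $\rho+1$ of an active hub. For $s\leq2R$, let $\phi_s(v)$ be the minimum of $\lambda$ and the weights of all walks, proper or not, from $v$ to $X$ with at most $s$ arcs. This quantity is nonincreasing in $s$ and vanishes on $X$. It equals $\lambda$ unless an active hub is within $3\rho$ of $v$. Since $w$ is symmetric,
\begin{equation}\label{eq:phi}
\phi_{s+s'}(u)\leq w(Q)+\phi_s(v)\quad\text{if $Q$ joins $u$ and $v$, in either direction, with at most $s'$ arcs.}
\end{equation}
The \emph{value} of a segment $U$ from $i$ to $j$, with $s=s(U)$, is
\[
y(U)=\min\{g_U(j),\ \phi_s(i)+\phi_{2s}(j)\}\in[0,\theta].
\]
Bob can learn it from $i$ and $j$, so $y(U)\succeq0$.

\begin{proposition}\label{prop:arc}
The arcs $uv\in C$ satisfy $\ell^{\sigma(uv)}_{uv}\succeq\Delta(uv)+y(uv)$.
\end{proposition}
\begin{proof}
Write $\ell=\ell^{\sigma(uv)}_{uv}$ and $F=\ell-\Delta(uv)-y(uv)$. Alice sends $u$ and $v$. Bob learns $\ell$, $y(uv)$, the active hubs within $\rho$ of $u$ or $v$, their rays, and all data in their potentials except $t$ and $\bar t$. Thus he knows $F$ as a sum of quadratics in four integers of Alice, two for each $a\in\{0,2\}$. We verify the conditions of Lemma~\ref{lem:protocol} for all values of these integers.

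Suppose that $\dist(u,v)\leq10\rho$. By Lemma~\ref{lem:hubs}, at most one hub contributes to $\Delta(uv)$.
\begin{itemize}
\item If neither end is within $\rho$ of an active hub, then $\Delta(uv)=0$. Also $y(uv)\leq\ell$, since $uv\in\WW(uv)$.
\item If both ends are in $X$, then $y(uv)=0$, and $\Delta(uv)\leq\ell$ by Proposition~\ref{prop:pot}(c).
\item Otherwise one end is within $\rho$ of an active hub and the other is outside $X$. Then $\dist(u,v)>1$, so $\ell>0.99$, while $\Delta(uv)\leq1/2$ and $y(uv)\leq\lambda$.
\end{itemize}
In all three cases $F\geq0$.

Suppose that $\dist(u,v)>10\rho$, so that $\ell>0.99$. Bound $y(uv)$ by $\phi_1(u)+\phi_2(v)$. An end within $\rho$ of an active hub contributes at most $1/2$ to $\Delta(uv)+y(uv)$, and any other end contributes at most $\lambda$. Hence $F\geq-1$ always. Off $E(u,v)$, Lemma~\ref{lem:hubs} allows at most one end of the first kind, so $F\geq0.99-0.5-0.48=0.01$.
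\end{proof}

\subsection{Merging segments}

Put $\beta=1-100\delta$.

\begin{proposition}\label{prop:merge}
For the segments $U$ that are not leaves, the sum of the values of the children of $U$ is $\succeq\beta\,y(U)$.
\end{proposition}
\begin{proof}
If $U$ has a single child $U'$, then $y(U')\geq y(U)$, and Bob learns both values from the common ends.

Now let $U'$ run from $i$ to $j$ and $U''$ from $j$ to $k$. Write $s,s',s''$ for $s(U),s(U'),s(U'')$. Let $I$ be the set of nodes congruent to $k$ modulo $\pi''$, and define
\begin{align*}
\psi_i&=\min\Big\{\phi_s(i),\ \min_{v\in I}\big(g_U(v)-\phi_{2s}(v)\big)\Big\},\\
\psi_j&=\min\Big\{\phi_{s''}(j),\ \min_{v\in I}\big(g_{U''}(v)-\phi_{2s}(v)\big)\Big\},\qquad\psi_k=-\phi_{2s}(k).
\end{align*}
Nodes $v$ whose $g$-value is at least $\theta=2\lambda$ do not affect these minima. Alice can describe $I$ by one residue. So Bob can learn each of $\psi_i,\psi_j,\psi_k$ from the corresponding node alone. It suffices to prove three relations.

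\smallskip
\emph{First, $y(U'')\succeq\psi_j-\psi_k$.} Alice sends $j,k$. The inequality holds for every seed, because $k\in I$ and $\phi_{2s}(k)\leq\phi_{2s''}(k)$.

\smallskip
\emph{Second, $y(U')\succeq\psi_i-\psi_j$.} Alice sends $i,j$. Comparing the minima term by term with \eqref{eq:tri} and \eqref{eq:phi} gives $\psi_i\leq g_{U'}(j)+\psi_j$. Moreover, \eqref{eq:phi} gives $\phi_{2s}(v)\leq g_{U''}(v)+\phi_{2s'}(j)$ for all $v$, so $\psi_j\geq-\phi_{2s'}(j)$. Since $\psi_i\leq\phi_{s'}(i)$, we obtain $\psi_i-\psi_j\leq y(U')$ for every seed.

\smallskip
\emph{Third, $\psi_i-\psi_k\succeq\beta\,y(U)$.} Alice sends $i,k$. Bob now knows $I$ for every $\pi''$, so he can learn the mean of $\psi_i-\psi_k-\beta y$ over $\pi''$, where $y=y(U)$. We show that this mean is nonnegative.

By Lemma~\ref{lem:basic}(b), at most $50$ nodes $v$ have $g_U(v)<\theta$. With probability at least $1-\delta$, none of them other than $k$ lies in $I$, and then $\psi_i-\psi_k=y$. It is therefore enough to prove $\psi_i\geq-y$ for every $\pi''$. Since $\psi_k\leq0$, the mean of $\psi_i-\psi_k$ is then at least $(1-2\delta)y$.

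If $y=\phi_s(i)+\phi_{2s}(k)$, then \eqref{eq:phi} gives $g_U(v)-\phi_{2s}(v)\geq-\phi_s(i)\geq-y$ for all $v$, as required.

Otherwise $y=g_U(k)$. In this case we prove the bound $\psi_i-\psi_k\geq-y$ directly, which is all that the estimate of the mean uses. The terms $\phi_s(i)$ and $v=k$ of the minimum give nonnegative values of $\psi_i-\psi_k$. For $v\neq k$, two walks of $\WW(U)$ ending at $v$ and $k$ must diverge, because the family is prefix-free. If they diverge at $i$, one of their second nodes is not close to $i$. If they diverge later, Lemma~\ref{lem:basic}(a) applies. In both cases $g_U(v)+g_U(k)\geq3/4$, and so $g_U(v)-\phi_{2s}(v)-\psi_k\geq3/4-y-\lambda\geq-y$.
\end{proof}

The value of a half never exceeds $\theta$, so merging loses information when both of its pieces have large value. We recover enough of it as follows. Call $k_0$ or $k_2$ \emph{calm} if no active hub is within $20\rho$ of it and at least two of the sets $M_b$ have a node within $\rho$ of it. Each piece $U_a$ has exactly one end in $\{k_0,k_2\}$. Put $\gamma_a=0$ if this end is not calm. If it is calm, put
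\[
\gamma_a=\begin{cases}\min\{\theta,\ \min_{v\in M_{a+1}}g_{U_a}(v)\}&\text{if $a$ is even,}\\
\theta&\text{if $a$ is odd and $k_{a+1}\notin\Lambda$,}\\
0&\text{if $a$ is odd and $k_{a+1}\in\Lambda$.}\end{cases}
\]
Bob can learn $\gamma_a$ from this end alone.

\begin{lemma}\label{lem:view}
For each $a$ we have $y(U_a)\succeq0.9\,\gamma_a$.
\end{lemma}
\begin{proof}
If $g_{U_a}(k_{a+1})<\theta$, then $k_{a+1}$ is listed and lies in $M_{a+1}$. Hence $\gamma_a\leq\min\{\theta,g_{U_a}(k_{a+1})\}$.

Alice sends the two ends $u,v$ of $U_a$, where $u\in\{k_0,k_2\}$. Let $F=y(U_a)-0.9\gamma_a\geq-1$. Suppose that $\dist(u,v)\leq10\rho$. If $u$ is calm, both terms $\phi$ in $y(U_a)$ equal $\lambda$, and otherwise $\gamma_a=0$. So $F\geq0$.

Suppose that $\dist(u,v)>10\rho$ and that $E(u,v)$ does not occur. Then $g_{U_a}(k_{a+1})\geq\theta$, so $y(U_a)$ is the sum of the two terms $\phi$. By Lemma~\ref{lem:hubs}, one of them equals $\lambda$. Thus $F\geq\lambda$ if $u$ is not calm. If $u$ is calm, no hub is within $3\rho$ of $v$. Otherwise some $M_b$ would have a node within $\rho$ of $u$ and a different node within $4\rho$ of $v$, and $E(u,v)$ would occur by (M2). Hence $y(U_a)=\theta$ and $F\geq0.1\theta$. Lemma~\ref{lem:protocol}(b) completes the proof.
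\end{proof}

\section{The size of the closures}\label{sec:size}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proposition}\label{prop:slack}
The slack $S(C,x)$ is certified.
\end{proposition}
\begin{proof}
First consider rows with $r\geq4$, and put
\[
Y=\tfrac23\big(y(U_0U_1)+y(U_2U_3)\big)+0.3\,(\gamma_0+\gamma_1+\gamma_2+\gamma_3).
\]
Add the relations of Proposition~\ref{prop:merge} inside each piece, with coefficient $\beta^{h-1}$ for a segment of height $h$. Since $y\succeq0$, this gives $\sum_{uv\in C}y(uv)\succeq\beta^{H+m}\sum_ay(U_a)$. Apply Proposition~\ref{prop:merge} to two thirds of the last sum and Lemma~\ref{lem:view} to the remaining third. As $\beta^{H+m+1}\geq0.99$, we obtain $\sum_{uv\in C}y(uv)\succeq0.99\,Y$.

For $a\in\{0,2\}$, let $\iota_a=1$ if $(k_a,a)$ is a hub. Let $\iota_a=-1$ if an active hub $(z,a)$ with $z\neq k_a$ is within $\rho$ of $k_a$. These cases are exclusive by Lemma~\ref{lem:hubs}. In all other cases let $\iota_a=0$. Lemma~\ref{lem:hubs} and Proposition~\ref{prop:pot}(a),(b) give $J_a\geq\iota_a$. Bob learns both sides if Alice opens with $k_a$ and $r$, so $J_a\succeq\iota_a$. By Proposition~\ref{prop:arc} and \eqref{eq:tele},
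\[
S\succeq\iota_0+\iota_2+0.99\,Y-1.
\]

Let Alice send $k_0$ and $k_2$. Bob learns the nearby hubs, and he knows which of them are active for every value of $\pi'$. Hence he can learn the mean of the right-hand side over $\pi'$. It remains to prove, for each fixed $\pi$, that
\begin{equation}\label{eq:final}
\EE_{\pi'}\big(\iota_0+\iota_2+0.99\,Y\big)\geq1.
\end{equation}

\emph{Case 1: $(k_a,a)$ is a hub for some $a\in\{0,2\}$.} Then $\iota_a=1$. Inequality \eqref{eq:final} is clear unless a hub $(z,a+2)$ with $z\neq k_{a+2}$ is within $\rho$ of $k_{a+2}$. In that situation $\dist(k_0,k_2)>97\rho$, so both halves have $g$-value at least $\theta$ at their last nodes. With probability at least $1-\delta$ the hub $(z,a+2)$ is inactive. Then no active hub is within $3\rho$ of $k_{a+2}$, so $\iota_{a+2}=0$ and both halves have value at least $\lambda$. The mean is at least $1+(1-\delta)\cdot0.99\cdot\frac43\lambda-\delta>1$.

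\smallskip
\emph{Case 2: neither $(k_0,0)$ nor $(k_2,2)$ is a hub.} At most two hubs are within $20\rho$ of $\{k_0,k_2\}$. With probability at least $1-2\delta$, none of them is active. We claim that then $Y\geq1.078$. Since $\iota_0=\iota_2=0$ in this event, the mean is at least $(1-2\delta)\cdot0.99\cdot1.078-4\delta>1$.

In this event all terms $\phi$ at $k_0$ and $k_2$ equal $\lambda$. If both halves have value $\theta$, then $Y\geq1.28$. Otherwise some half $U_aU_{a+1}$ has value $\eta<\theta$, attained by a walk $Q\in\WW(U_aU_{a+1})$ from $k_a$ to $k_{a+2}$. The node $u$ ending its first $m_a$ blocks is listed, so $u\in M_{a+1}$. The node $k_{a+2}$ is also listed, so $k_{a+2}\in M_{a+2}$. All nodes of $Q$ are within $\rho$ of each other, and therefore $k_a$ and $k_{a+2}$ are calm.

If $k_a$ were listed, then $(k_a,a)$ and $(k_{a+2},a+2)$ would be rival candidates, and one of them would be a hub. So $k_a$ is unlisted. It follows that $y(U_{a+2}U_{a+3})=\theta$ and $\gamma_{a+3}=\theta$.

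Next we show that $\eta+\gamma_{a+2}\geq1/2$. Otherwise there is a walk $Q'\in\WW(U_{a+2})$ that ends in $M_{a+3}$ and has $\ell^{\sigma(U_{a+2})}(Q')<1/2-\eta$. Then $(k_{a+2},a+2)$ is a candidate. By Lemma~\ref{lem:basic}(d), the part of $Q$ from $u$ onward has $\ell^{\sigma(U_{a+1})}\leq\eta$. This part followed by $Q'$ is a link for the candidate, which is therefore a hub. This contradicts the assumption of Case 2. Consequently,
\[
Y\geq\tfrac23(\eta+\theta)+0.3(\gamma_{a+2}+\theta)\geq\tfrac23\theta+0.3\left(\tfrac12+\theta\right)=1.078.
\]
This proves \eqref{eq:final}.

\smallskip
Finally, consider rows with $r=3$. The header announces this case, and no parsing is needed. Take $R=3$ and declare every node listed. Cells have at most three nodes, so we may assume that $n^*$ covers this case. Let $k_0$ be any node of $C$, define $M_0$ as before, and let the hubs be all pairs $(z,0)$ with $z\in M_0$. Lemma~\ref{lem:hubs} holds by (M2). Hence Propositions~\ref{prop:pot} and~\ref{prop:arc} hold with the same proofs. Since $(k_0,0)$ is an active hub, $J_0=1$ and $J_2=0$. Thus $S\succeq\sum_{uv\in C}y(uv)\succeq0$.
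\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S(C,x)=\sum_ja_j(C)b_j(x)$ as in Proposition~\ref{prop:slack}. Following \cite{Y}, consider the linear system in the variables $(x,\xi)$ given by
\[
x\in P_\ap,\qquad x_{uv}+x_{vu}\leq1\ \ (uv\in A_1),\qquad\xi\geq0,\qquad S(C,x)=\sum_ja_j(C)\xi_j\ \text{ for all rows }C.
\]
Every solution has $S(C,x)\geq0$ for all rows, so $x\in\overline P$. Conversely, every $x\in\overline P$ extends to a solution by $\xi_j=b_j(x)$. The system has $n^2\Gamma^{O(1)}$ variables and inequalities. After dependent equations are deleted, there are no more equations than variables.

For the lower bound, the point with all coordinates equal to $1/(n-1)$ satisfies every defining inequality of $\overline P$ strictly. Thus $\dim\overline P\geq n(n-1)-2n$. The extension complexity of a polytope is at least its dimension.
\end{proof}

\subsection{Comparing with intersections of members}\label{sec:members}

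We use two facts from \cite{AM}, valid for $d\in\overline D$. First, $P_\dl(d)\subseteq P_\mtz(d)$. Second, $P_\dl(d)$ consists of the $x\in P_\ap$ with $x_{ij}+x_{ji}\leq1$ for $ij\in A_1$ and
\begin{equation}\label{eq:member}
\sum_{ij\in C}(x_{ij}+x_{ji})-\sum_{ij\in C}(d_{ij}+d_{ji})x_{ji}\leq|C|-d(C)\quad\text{for all }C\in\mathcal C_1,\ |C|\geq3,
\end{equation}
where $d(C)=\sum_{ij\in C}d_{ij}$.

\begin{proposition}\label{prop:members}
If $D'\subseteq\overline D$ is finite and $\bigcap_{d\in D'}P_\dl(d)\subseteq\overline P_\mtz$, then $|D'|\geq(n-3)/9$. In particular, a description of either closure by copies of \eqref{eq:mtz} or \eqref{eq:dl}, each with its own variables $u$, has $\Omega(n^3)$ constraints.
\end{proposition}
\begin{proof}
Let $T\in\mathcal C_1$ be a triangle. We first show that $d(T)=1$ for some $d\in D'$. Otherwise there is $\varepsilon\in(0,1)$ with $d(T)\leq1-\varepsilon$ for all $d\in D'$. Let $x'$ be the incidence vector of $T$ together with a cycle on the other nodes of $N$. Let $x''$ be the incidence vector of a tour containing two arcs of $T$, and put $x=\varepsilon x'+(1-\varepsilon)x''$.

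The vector $x''$ lies in every $P_\dl(d)$. The vector $x'$ satisfies all the inequalities of $P_\dl(d)$ except possibly \eqref{eq:member} for $T$. Indeed, for the reverse of $T$ that inequality reduces to $d(T)\geq0$, and for any other cycle $C\neq T$ its first sum is at most $|C|-1$. At $x$, the left side of \eqref{eq:member} for $T$ is $2+\varepsilon\leq3-d(T)$. Thus $x\in P_\dl(d)$ for all $d\in D'$. But $\sum_{ij\in T}x_{ij}>2$, a contradiction.

For a fixed $d$, there are at most three node-disjoint triangles with $d(T)=1$. Otherwise we could take an arc with $d_{ij}\geq1/3$ from each of four such triangles and join these arcs into a cycle $C$ with $d(C)>1$. Hence a set of at most nine nodes meets all triangles with $d(T)=1$. The union of these sets over $d\in D'$ meets every triangle in $N_1$, so it has at least $n-3$ nodes.
\end{proof}

\section{Final remarks}

Both closures have extension complexity $n^{2+o(1)}$, whereas descriptions made of members of the families have at least cubic size. Theorem~\ref{thm:main} is an asymptotic existence result. The constant in its exponent is very large, the equations may be dense, and we make no claim about the time needed to write them down. It would be interesting to find an explicit sparse formulation of subcubic size, and to decide whether the factor $n^{o(1)}$ can be made polylogarithmic.

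The third closure in \cite{AM}, that of the single-commodity flow formulations, is the subtour elimination polytope, and our result does not cover it. The parsing in Section~\ref{sec:parse} uses the cyclic order of the nodes of a row, which a subtour inequality does not provide. We leave open whether that closure also has a subcubic extended formulation.

\begin{thebibliography}{99}
\bibitem{AM} G.~Angulo and D.~A.~Mor\'an R. On parametric formulations for the Asymmetric Traveling Salesman Problem. arXiv:2411.13758, 2024.
\bibitem{BFMP} Y.~Bogomolov, S.~Fiorini, A.~Maksimenko, and K.~Pashkovich. Small extended formulations for cyclic polytopes. \emph{Discrete \& Computational Geometry} 53, 2015. arXiv:1401.8138.
\bibitem{CV} R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70, 1986.
\bibitem{DL} M.~Desrochers and G.~Laporte. Improvements and extensions to the Miller--Tucker--Zemlin subtour elimination constraints. \emph{Operations Research Letters} 10, 1991.
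\bibitem{FFGT} Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R.~Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Mathematical Programming} 153, 2015.
\bibitem{GP} L.~Gouveia and J.~M.~Pires. The asymmetric travelling salesman problem and a reformulation of the Miller--Tucker--Zemlin constraints. \emph{European Journal of Operational Research} 112, 1999.
\bibitem{J} A.~Je\.z. Recompression: a simple and powerful technique for word equations. \emph{Journal of the ACM} 63, 2016.
\bibitem{KP} V.~Kaibel and K.~Pashkovich. Constructing extended formulations from reflection relations. In \emph{Facets of Combinatorial Optimization}, Springer, 2013.
\bibitem{KPT} V.~Kaibel, K.~Pashkovich, and D.~O.~Theis. Symmetry matters for sizes of extended formulations. \emph{SIAM Journal on Discrete Mathematics} 26, 2012.
\bibitem{KR} R.~M.~Karp and M.~O.~Rabin. Efficient randomized pattern-matching algorithms. \emph{IBM Journal of Research and Development} 31, 1987.
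\bibitem{KRRW} T.~Kociumaka, J.~Radoszewski, W.~Rytter, and T.~Wale\'n. Internal pattern matching queries in a text and applications. \emph{SIAM Journal on Computing} 53, 2024.
\bibitem{MTZ} C.~E.~Miller, A.~W.~Tucker, and R.~A.~Zemlin. Integer programming formulation of traveling salesman problems. \emph{Journal of the ACM} 7, 1960.
\bibitem{OAL} T.~\"Oncan, \.I.~K.~Alt{\i}nel, and G.~Laporte. A comparative analysis of several asymmetric traveling salesman problem formulations. \emph{Computers \& Operations Research} 36, 2009.
\bibitem{Y} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.
\end{thebibliography}

\end{document}
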